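\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathcal{W}_c}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\hR}{\widehat{\mathfrak{R}}}

\title{Pooling the Classes: A Short Proof of the\\
Distributionally Robust AUC Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust AUC (DRAUC) measures how well a model ranks when each
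class may move within a Wasserstein ball. The main theorem of Dai et al.\ (2023)
bounds the population DRAUC risk by a minimax training loss plus two class-wise
Rademacher complexities. Its proof estimates the positive class, the negative
class and the class prior separately. We give a three-step proof with a single
estimate. We let the label select the Lagrange multiplier, which makes the
training loss an ordinary average over the whole sample. The only result we
quote in this proof is McDiarmid's inequality, applied once. We need no extra
assumption, keep the same complexity terms, and replace three confidence terms by
one explicit term. We also show by example that the printed statement needs two
corrections, both already implicit in its original proof.
\end{abstract}

\section{Introduction}
The Area Under the ROC Curve (AUC) is the probability that a random positive
example outscores a random negative one. It does not depend on the class
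proportions, which makes it a natural target for long-tailed data. To protect it
against distribution shift, Dai, Xu, Yang, Cao and Huang \cite{dai} introduced
distribution-aware DRAUC, where each class has its own transport budget. Their
main theorem \cite[Thm.~3, stated formally as Thm.~4]{dai} says that a small
training loss certifies a small robust risk on the population.

However, the proof passes through many stages. It uses von Neumann's minimax
theorem, strong Wasserstein duality, three lemmas, two uniform convergence bounds
and a Chernoff bound. This raises the following question:
\begin{center}
\textbf{\textit{Does the DRAUC bound follow from one concentration inequality?}}
\end{center}

Three features of the statement seem to stand in the way. \textbf{1)}: The two
classes have different multipliers, and their weights differ between the sample
and the population. \textbf{2)}: The complexity terms are class-wise and random.
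\textbf{3)}: The two sides nest their minima and maxima in different orders.

For \textbf{1)}, we merge the two class losses into one function of the labeled
example. Its population mean and its sample mean carry the correct weights
automatically, so the class prior is never estimated. For \textbf{2)}, we
concentrate the difference between the uniform deviation and twice the pooled
complexity, and separate the classes only afterwards. For \textbf{3)}, we compare
the two sides with all variables fixed and optimize last, so no minimum is ever
exchanged with a maximum.

Our contributions are as follows:
\begin{itemize}
\item \textbf{Methodologically}: We prove the bound in three short steps
(Appendix~\ref{app:main}), without any lemma of \cite{dai} and without quoting a
duality, minimax or uniform convergence theorem.
\item \textbf{Theoretically}: We obtain one confidence term with an explicit
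constant (Theorem~\ref{thm:main}), and settle how the printed statement must be
read (Section~\ref{sec:warm}). As a supplement, we verify the $n^{-1/2}$ rate for
the robust loss class (Proposition~\ref{prop:rate}).
\end{itemize}

\section{Related Works}
\subsection{AUC Optimization}
The instance-wise minimax form of the square AUC loss is due to \cite{ying} and
was extended to deep models in \cite{liu}. Shao et al.\ \cite{shao} observed that
such forms simplify generalization analysis for partial AUC, and \cite{jiang}
sharpens their bounds. Wasserstein-robust AUC with the hinge loss appears in
\cite{ma}. The closest work is \cite{dai}, which contains the only earlier proof
of the present theorem that we know of.

\subsection{Distributionally Robust Optimization}
Strong duality for Wasserstein balls is proved in \cite{blanchet,gao}; we use
only its elementary direction. Certifying a robust risk through uniform
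convergence of the penalized loss is the approach of Sinha et al.\ \cite{sinha}
and of Lee and Raginsky \cite{lee}, who treat one ball and one loss. See
\cite{birrell} for more general costs.

Our probabilistic step is the classical symmetrization argument
\cite{koltchinskii,bm}. Applying bounded differences directly to a deviation
minus a data-dependent penalty is a device from the model selection literature
\cite{bbl}. None of these tools is ours. What we add is the observation that,
after pooling, one pass through them gives the whole class-wise theorem.

\section{Preliminaries}
Examples $z=(x,y)$ lie in a Borel set $\cZ\subseteq\mathbb{R}^d\times\{0,1\}$, and
the models $f_\theta$, $\theta\in\Theta$, are Borel functions with values in
$[0,1]$. The population is $P=pP_++(1-p)P_-$, where $p=\Pr(y=1)\in(0,1)$ and
$P_\pm$ are the laws of $z$ given its label. The sample $S=(z_1,\dots,z_n)$ has
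$n_+$ positive and $n_-$ negative examples. Its empirical distribution is
$\hP=\hp\hP_++(1-\hp)\hP_-$, where $\hp=n_+/n$. A term belonging to an empty
class is read as zero.

\subsection{AUC Optimization}
Throughout, $\w=(\theta,a,b)$, and the variables range over $\theta\in\Theta$,
$a,b\in[0,1]$, $\alpha\in[-1,1]$ and $\lambda,\lambda_+,\lambda_-\ge0$. The
instance-wise loss of \cite{ying,liu} is
\begin{equation}\label{eq:g}
\begin{aligned}
g(\w,\alpha,z)={}&(1-p)(f_\theta(x)-a)^2\,\I_{[y=1]}+p(f_\theta(x)-b)^2\,\I_{[y=0]}\\
&+2(1+\alpha)f_\theta(x)\big(p\,\I_{[y=0]}-(1-p)\,\I_{[y=1]}\big)\\
&-p(1-p)\alpha^2 .
\end{aligned}
\end{equation}

\subsection{Distributionally Robust Optimization}
Let $c(z,z')=\|z-z'\|_2^2$, and let $\W(\mu,\nu)$ be the infimum of
$\E[c(z,z')]$ over couplings of $\mu$ and $\nu$. We call $Q=pQ_++(1-p)Q_-$
\emph{admissible} if $Q_+$ and $Q_-$ are distributions on the positive and
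negative examples with $\W(P_\pm,Q_\pm)\le\epsilon_\pm$. The penalized loss
is\footnote{In \cite{dai}, $z$ is misprinted for $z'$ inside $g$ in
\eqref{eq:phi}, and a bracket in \eqref{eq:g} is misplaced. See also
Remark~\ref{rem:var}.}
\begin{equation}\label{eq:phi}
\phi_{\w,\lambda,\alpha}(z)=\sup_{z'\in\cZ}\big[g(\w,\alpha,z')-\lambda c(z,z')\big].
\end{equation}

\begin{defi}[\textbf{Robust Risk, Training Loss and Complexities} \cite{dai}]
With $Q$ ranging over admissible distributions, and independent uniform signs
$\sigma_i$, let
\begin{align*}
\cD(\theta)&=\sup_{Q}\,\inf_{a,b}\,\sup_\alpha\ \E_Q[g(\w,\alpha,z)],\\
\hL(\theta)&=\inf_{a,b,\lambda_+,\lambda_-}\sup_\alpha\Big\{\lambda_+\epsilon_+
+\lambda_-\epsilon_-+\hp\,\E_{\hP_+}[\phi_{\w,\lambda_+,\alpha}]
+(1-\hp)\E_{\hP_-}[\phi_{\w,\lambda_-,\alpha}]\Big\},\\
\hR^+&=\E_\sigma\sup_{\w,\lambda,\alpha}\frac1{n_+}\sum_{i:y_i=1}\sigma_i\phi_{\w,\lambda,\alpha}(z_i),
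\qquad
\hR^-=\E_\sigma\sup_{\w,\lambda,\alpha}\frac1{n_-}\sum_{i:y_i=0}\sigma_i\phi_{\w,\lambda,\alpha}(z_i).
\end{align*}
\end{defi}

\subsection{Concentration}
\begin{thm}[McDiarmid \cite{mcd}]\label{thm:mcd}
Let $z_1,\dots,z_n$ be independent. Suppose that the measurable function
$F(z_1,\dots,z_n)$ changes by at most $B/n$ when any one argument is replaced.
Then for $\delta\in(0,1)$, with probability at least $1-\delta$, we have
$F\le\E[F]+B\sqrt{\log(1/\delta)/(2n)}$.
\end{thm}

\section{Method}
\subsection{Warm Up: The Statement to Be Proved}\label{sec:warm}
Theorem~4 of \cite{dai} asserts that there are universal constants
$C_+,C_-,C_\infty$ such that, for an i.i.d.\ sample, with probability at least
$1-\delta$ and for all $\theta\in\Theta$,
\begin{equation}\label{eq:old}
\begin{aligned}
\cD(\theta)\le{}&\hL(\theta)+2\hp\,\hR^++2(1-\hp)\hR^-\\
&+C_+\hp\sqrt{\frac{\log(8/\delta)}{2n_+}}
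+C_-(1-\hp)\sqrt{\frac{\log(8/\delta)}{2n_-}}
+2C_\infty\sqrt{\frac{\log(1/\delta)}{2n}} .
\end{aligned}
\end{equation}
In two places, \eqref{eq:old} follows the proof in \cite{dai} rather than the
letter of the printed statement.

First, the printed training loss is also minimized over $\theta$, although
$\theta$ is free on the left. Their Lemma~3 uses the same $\theta$ on both sides,
and so do we.

Second, their symbol $DRAUC^{Da}_{\epsilon_+,\epsilon_-}$ has two meanings. In
their Appendix~A.2, on which their proof rests, it is the risk $\cD$. In their
Definition~2 it is a score, which for the square loss is
\[
\cA(\theta)=1-\sup_Q\E_{Q_+\otimes Q_-}\big[(1-f_\theta(x^+)+f_\theta(x^-))^2\big].
\]
The two are related by
\begin{equation}\label{eq:score}
\cD(\theta)=-p(1-p)\,\cA(\theta).
\end{equation}
Indeed, with $m=\E_{Q_-}[f_\theta]-\E_{Q_+}[f_\theta]$, we have
\[
\E_Q[g]=p(1-p)\big(\E_{Q_+}[(f_\theta-a)^2]+\E_{Q_-}[(f_\theta-b)^2]+2(1+\alpha)m-\alpha^2\big).
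\]
The optimal $a,b$ are the class means and the optimal $\alpha$ is $m$. The
bracket then equals
$\mathrm{Var}_{Q_+}f_\theta+\mathrm{Var}_{Q_-}f_\theta+(1+m)^2-1$, which is the
pairwise square loss minus one. So \eqref{eq:old} bounds the risk from above and
the score from below. The next example shows that both corrections are necessary.

\begin{exmp}
Let $\cZ=\{0,1\}^2$, let $P$ be uniform on $\{(0,0),(1,1)\}$, and let
$\epsilon_\pm=0.01$. Take two models, $f_1(x)=x$ and $f_2(x)=1-x$. The sample
points of each class coincide, so for fixed $\delta$ every error term in
\eqref{eq:old} is $O(n^{-1/2})$. For $f_1$ choose $(a,b)=(1,0)$ and
$\lambda_\pm=10$. Then $\phi=g\le0$ on the sample, so $\hL(1)\le0.2$. But
$\cD(2)=3/4$, so $\hL(\theta)$ cannot be replaced by its minimum over $\theta$.
Also $\cA(1)\ge0.92$, because at most $0.01$ of each class can move and the
pairwise loss is at most $4$. So $\cD$ cannot be replaced by $\cA$.
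\end{exmp}

\subsection{Pooling: One Loss for Both Classes}
The notation of $\hL$ suggests two samples, whose weight $\hp$ must then be
compared with $p$. The following class removes this comparison.

\begin{defi}[\textbf{Pooled Loss Class}]\label{def:pool}
Let $\cH$ consist of the functions
\[
h(z)=\phi_{\w,\lambda_+,\alpha}(z)\,\I_{[y=1]}+\phi_{\w,\lambda_-,\alpha}(z)\,\I_{[y=0]},
\]
one for each choice of $(\w,\alpha,\lambda_+,\lambda_-)$.
\end{defi}
With this definition, the expression in braces in $\hL(\theta)$ is exactly
\begin{equation}\label{eq:pool}
\lambda_+\epsilon_++\lambda_-\epsilon_-+\E_{\hP}[h].
\end{equation}
The fluctuation of $\hp$ is now part of the fluctuation of one i.i.d.\ average.
Table~\ref{tab:cmp} compares the resulting proof with the original one.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab:cmp}
\small
\begin{tabular}{lll}
\toprule
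Task & \cite[Appendices A.2 and A.3]{dai} & Appendix~\ref{app:main}\\
\midrule
Wasserstein constraint & strong duality (quoted) & integrate \eqref{eq:phi}\\
Order of optimization & minimax theorem, two more exchanges & no exchange\\
Comparing optimal values & their Lemma 2, three times & not needed\\
Class prior & their Lemma 3, Chernoff bound & not needed\\
Uniform deviation & Rademacher bound (quoted), twice & proved directly, once\\
Good event & intersection of three events & one event\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Generalization Bounds}
We now state the result. Its complete proof is in Appendix~\ref{app:main}.

\begin{thm}[\textbf{Generalization of Distribution-aware DRAUC}]\label{thm:main}
Let $z_1,\dots,z_n$ be i.i.d.\ from $P$, and let $\delta\in(0,1)$. With
probability at least $1-\delta$, for all $\theta\in\Theta$ and all
$\epsilon_+,\epsilon_-\ge0$,
\begin{equation}\label{eq:main}
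\underbrace{\cD(\theta)}_{\bm{(a)}}\le\underbrace{\hL(\theta)}_{\bm{(b)}}
+\underbrace{2\hp\,\hR^++2(1-\hp)\hR^-+30\sqrt{\frac{\log(1/\delta)}{2n}}}_{\bm{(c)}}.
\end{equation}
\end{thm}
Here $\bm{(a)}$ is the robust population risk, $\bm{(b)}$ is the training loss,
and $\bm{(c)}$ is an error term that depends on neither the model nor the radii.

\begin{rem}[\textbf{Recovering the original bound}]
Inequality \eqref{eq:main} is \eqref{eq:old} with $C_+=C_-=0$ and $C_\infty=15$.
Since $\sqrt{\hp}+\sqrt{1-\hp}\ge1$, it also gives \eqref{eq:old} with
$C_+=C_-=30$ and any $C_\infty\ge0$, including the value in
\cite[Lemma~3]{dai}. For a minimizer of $\hL$, the term $\bm{(b)}$ is the fully
minimized training loss printed in \cite{dai}.
\end{rem}

The informal version \cite[Thm.~3]{dai} is deduced there for classes with
$\hR^\pm\le K/\sqrt{n_\pm}$. Under that condition the two complexity terms in
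$\bm{(c)}$ add up to at most $2\sqrt2\,K/\sqrt n$, so $\bm{(c)}=O(n^{-1/2})$ and
the informal version follows too. The condition concerns $\phi$, with an unbounded
multiplier, rather than $f_\theta$. The following supplement verifies it. It is
proved in Appendix~\ref{app:rate} and plays no part in the proof of
Theorem~\ref{thm:main}.

\begin{prop}[\textbf{Rate of the Complexity Terms}]\label{prop:rate}
Let $N(u)$ be the size of a smallest $u$-net of $\{f_\theta:\theta\in\Theta\}$ in
the supremum norm, and let $J=\int_0^1\sqrt{\log N(u)}\,du$. Then
$\hR^\pm\le C(1+J)/\sqrt{n_\pm}$ for a universal constant $C$.
\end{prop}
The integral $J$ is finite when $\Theta$ is a bounded subset of a Euclidean space
and $\theta\mapsto f_\theta$ is Lipschitz in the supremum norm. This covers linear
models and fixed networks with Lipschitz activations, when weights and inputs are
bounded.

\section{Conclusion and Future Works}
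Distribution-aware DRAUC perturbs the two classes separately, but its
generalization analysis can treat them together. Once the label selects the
multiplier, the bound of \cite{dai} follows from symmetrization, one use of
McDiarmid's inequality and the definition of the penalized loss. We have not
optimized the constant $30$. It would be interesting to know whether pooling also
shortens localized analyses such as that of \cite{jiang}.

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
The three lines of \eqref{eq:g} lie in $[0,1]$, $[-4,4]$ and $[-1,0]$, so
$|g|\le5$. By \eqref{eq:phi}, $g\le\phi\le5$. Hence $|h|\le5$ for every $h$ in
the class $\cH$ of Definition~\ref{def:pool}. Put\footnote{Measurability is
automatic. The function $\phi_{\w,\lambda,\alpha}(z)+\lambda\|z\|_2^2$ is a
supremum of affine functions and is finite on $\mathbb{R}^{d+1}$, so it is
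continuous. Thus each $h$ is continuous on $\cZ$, and the suprema over $h$ are
lower semicontinuous.}
\[
G(S)=\sup_{h\in\cH}\big(\E_P[h]-\E_{\hP}[h]\big),\qquad
R(S)=\E_\sigma\sup_{h\in\cH}\frac1n\sum_{i=1}^n\sigma_ih(z_i).
\]

\textbf{Step 1): Concentrating once.}
Let $(z_1',\dots,z_n')$ be an independent copy of $S$. Exchanging $z_i$ with
$z_i'$ preserves the joint law, so
\[
\E[G]\le\E\sup_{h}\frac1n\sum_i\big(h(z_i')-h(z_i)\big)
=\E\sup_{h}\frac1n\sum_i\sigma_i\big(h(z_i')-h(z_i)\big)\le2\,\E[R].
\]
Replacing one example, label included, changes each of $G$ and $R$ by at most
$10/n$. Apply Theorem~\ref{thm:mcd} to $G-2R$ with $B=30$. With probability at
least $1-\delta$,
\[
G\le2R+30\sqrt{\log(1/\delta)/(2n)} .
\]
Fix a sample for which this holds.

\textbf{Step 2): Splitting by label.}
Split the sum in $R$ into its positive and negative examples. The supremum of a
sum is at most the sum of the suprema, so $R\le\hp\,\hR^++(1-\hp)\hR^-$.
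Therefore $G\le\bm{(c)}$.

\textbf{Step 3): Removing the adversary.}
Fix an admissible $Q$ and a choice of $(\w,\alpha,\lambda_+,\lambda_-)$, with its
function $h$. For $z,z'$ in the same class, \eqref{eq:phi} gives
$g(\w,\alpha,z')\le h(z)+\lambda_\pm c(z,z')$. Integrate against a finite-cost
coupling of $P_\pm$ and $Q_\pm$, and take the infimum over such couplings. This
gives $\E_{Q_\pm}[g]\le\E_{P_\pm}[h]+\lambda_\pm\epsilon_\pm$. Averaging with the
weights $p$ and $1-p$, both at most one, yields
\[
\E_Q[g]\le\lambda_+\epsilon_++\lambda_-\epsilon_-+\E_P[h]
\le\lambda_+\epsilon_++\lambda_-\epsilon_-+\E_{\hP}[h]+\bm{(c)}.
\]
On both ends take the supremum over $\alpha$, then the infimum over
$(a,b,\lambda_+,\lambda_-)$, then the supremum over $Q$. By \eqref{eq:pool}, the
result is $\cD(\theta)\le\hL(\theta)+\bm{(c)}$.
\end{proof}

\begin{rem}[\textbf{Other conventions}]\label{rem:var}
The same proof covers three variants of the setting.
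\begin{itemize}
\item With the bracket as printed in \cite{dai}, the last line of \eqref{eq:g}
becomes $-2(1+\alpha)p(1-p)\alpha^2$. This still lies in $[-1,0]$.
\item The supremum in \eqref{eq:phi} may be restricted to those $z'$ with the
same label as $z$, since only such pairs were used.
\item One may replace $p$ by $\hp$, both in $g$ and in the mixture $Q$. Condition
on the labels. Then $\cH$ is fixed, the examples are independent, and the average
of their laws is $\hp P_++(1-\hp)P_-$. Step~1 needs nothing more, so the proof
runs with this mixture in place of $P$. By \eqref{eq:score}, the conclusion is
$-\hp(1-\hp)\cA(\theta)\le\hL(\theta)+\bm{(c)}$, which no longer involves the
unknown prior.
\end{itemize}
\end{rem}

\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}
We use Dudley's inequality \cite{dudley}, \cite[Thm.~8.1.3]{vershynin}. Give
$\mathbb{R}^k$ the norm $\|v\|^2=\frac1k\sum_iv_i^2$, and let $N_V(r)$ be the size
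of a smallest $r$-net of a bounded set $V\subset\mathbb{R}^k$. Then, for a
universal constant $C_0$,
\[
\E_\sigma\sup_{v\in V}\frac1k\sum_i\sigma_iv_i
\le\frac{C_0}{\sqrt k}\int_0^\infty\sqrt{\log N_V(r)}\,dr .
\]
Entropy bounds for penalized losses appear in \cite{lee,birrell}. We handle the
multiplier by monotonicity, as in the classical bracketing of distribution
functions.

\begin{proof}
Let $V\subseteq[-5,5]^k$ be the set of value vectors of the functions
$\phi_{\w,\lambda,\alpha}$ on the $k$ examples of one class, and let $0<u\le1$.

\textbf{Step 1): Covering $(\w,\alpha)$.}
The loss $g$ is Lipschitz in $f_\theta(x)$, $a$, $b$ and $\alpha$, with constants
$6$, $2$, $2$ and $3$. Rounding $(f_\theta,a,b,\alpha)$ to $u$-nets therefore
changes $g$ uniformly by at most $13u$. The same then holds for $\phi$ at each
$\lambda$. There are at most $N(u)\lceil1/u\rceil^3$ rounded values.

\textbf{Step 2): Covering $\lambda$.}
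For fixed $(\w,\alpha)$, every coordinate of the value vector $v_\lambda$ is
non-increasing in $\lambda$. Writing $\bar v$ for the mean of the coordinates, we
get $\|v_\lambda-v_{\lambda'}\|^2\le10\,|\bar v_\lambda-\bar v_{\lambda'}|$. Group
the vectors by their means, using $\lceil10/u^2\rceil$ intervals of length at
most $u^2$. Each group has diameter at most $4u$.

Together the two steps give
$N_V(17u)\le N(u)\lceil1/u\rceil^3\lceil10/u^2\rceil$. Moreover $N_V(r)=1$ for
$r\ge10$. Dudley's integral is therefore at most a universal multiple of $1+J$.
\end{proof}

\end{document}
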